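# The complexity of Gaussian smoothing for Hölder-gradient functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many zeroth-order methods look for a stationary point of the Gaussian smoothing $f_\mu$ of a non-convex objective $f$. We determine, up to logarithmic factors, how many values of $f$ this takes when $\nabla f$ is $\nu$-Hölder with constant $L$. With initial gap $\Delta$ in dimension $n$, reaching $\|\nabla f_\mu(x)\|\le\varepsilon$ costs
$$n^{\max\{1,\,\nu+1/2\}}\,L^2\Delta\,\mu^{2\nu-1}\,\varepsilon^{-3}$$
queries. This holds for every $\nu\in[0,1]$, for small $\varepsilon$, and already in polylogarithmic dimension. The lower bound applies to all randomized methods and to exact function values. The method attaining it tolerates adversarial noise of order $\varepsilon\mu$, which is also optimal up to logarithms. Thus $\nu=1/2$ is a threshold: below it smoothing makes the problem easier, and above it smoothing makes the problem harder.

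**Keywords:** zeroth-order optimization · Gaussian smoothing · non-convex problem · lower bounds · inexact oracle

## 1 Introduction

When only values of an objective $f:\mathbb R^n\to\mathbb R$ are available, it is common to work with
$$f_\mu(x)=\mathbb E f(x+\mu u),\qquad u\sim\mathcal N(0,I_n).$$
This function is smooth, and two values of $f$ give an unbiased estimate of its gradient. For irregular $f$, the norm of $\nabla f_\mu$ is the usual measure of stationarity. In evolution strategies and in training with random weight perturbations, $f_\mu$ is itself the objective.

Guarantees for this criterion come from treating $f_\mu$ as a stochastic objective. However, the randomness is introduced by the method. The function $f$ is fixed, and it can be evaluated anywhere, at any scale. So it is unclear whether the stochastic rates reflect the problem or only the methods. We show that they reflect the problem, even when $f$ is smooth and its values are exact. Throughout, $r=\mu\sqrt n$ is the smoothing radius and $\varepsilon$ bounds the gradient norm, not its square.

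**Related works.** For Lipschitz $f$, Nesterov and Spokoiny [11] reach $\|\nabla f_\mu\|\le\varepsilon$ with $O(n^3r^{-1}\varepsilon^{-4})$ queries. Shibaev, Dvurechensky and Gasnikov [16], whose work is our starting point, allow Hölder gradients and bounded adversarial noise. For $\mu\asymp\varepsilon^{2/(1+\nu)}/n$ they obtain $O(n^{(7-3\nu)/2}\varepsilon^{-(6-2\nu)/(1+\nu)})$ queries. They leave open the right dependence on $n$ and the largest admissible noise.

For Lipschitz functions smoothed over a ball, the bound was improved to $n^{3/2}r^{-1}\varepsilon^{-4}$ in [10] and to $n^{3/2}r^{-1}\varepsilon^{-3}$ in [4]. Kornowski and Shamir [8] remove a further factor $\sqrt n$ for the weaker notion of Goldstein stationarity.

The lower bounds that we know of concern other problems. Those of [1, 19] and the main bounds of [17] need a stochastic oracle. With exact values, Xia and Yuan [17] prove $\Omega(n\varepsilon^{-2})$ for stationary points of a smooth $f$ in high dimension. Kornowski [7] proves an $\varepsilon^{-3}$ bound, without a dimension factor, for Goldstein stationarity of non-smooth functions with exact gradients. For the criterion $\|\nabla f\|\le\varepsilon$, the first-order complexity is of order $\Delta L^{1/\nu}\varepsilon^{-1-1/\nu}$ when $n\ge4+3/\nu$ [18, 21].

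**Our contributions.** Put
$$N_*=\frac{nL^2\Delta}{\varepsilon^3}\max\{\mu^{2\nu-1},\,r^{2\nu-1}\}.$$
Theorems 1–3 show that the minimax number of queries is $N_*$ up to logarithms. For $\nu\ge1/2$ this covers essentially all $\varepsilon\le Lr^\nu$. This is the whole range in which the smoothed and the original criteria differ, because $\|\nabla f_\mu-\nabla f\|\le Lr^\nu$. For $\nu<1/2$ it covers $\varepsilon$ up to about $L\mu^\nu n^{-3/2}$. Theorem 4 determines the admissible noise. The main consequences are as follows.

- For $\nu>1/2$, a stationary point of $f_\mu$ is more expensive than one of $f$, by a factor of at least about $(Lr^\nu/\varepsilon)^{2-1/\nu}$. For a Lipschitz gradient the rate changes from $\varepsilon^{-2}$ to $\varepsilon^{-3}$.
- For $0<\nu<1/2$, smoothing lowers the exponent from $1+1/\nu$ to $3$. At $\nu=1/2$ the cost does not depend on $\mu$.
- At $\nu=0$ the order $n^{3/2}r^{-1}\varepsilon^{-3}$ is optimal, even for exact values.
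- For $\nu<1$, small $\varepsilon$ and the $\mu$ of [16], the bound becomes $n^{\max\{2-2\nu,\,3/2-\nu\}}\varepsilon^{-(5-\nu)/(1+\nu)}$.

The upper bound combines recursive and nested variance reduction [5, 20], a dyadic schedule as in [2], and the symmetric estimator of [15]. The lower bounds use hidden directions revealed in sequence, as in [3]. Recursive hard functions appear in [12, 17, 21], and Gaussian fields serve as stochastic samples in [17]. What is new here is a field that is part of one deterministic function, hides a signal from exact queries, and disappears under smoothing. We use it in two constructions, at the scales $r$ and $\mu$.

Section 2 gives the setting and the building blocks, and Section 3 proves the theorems. The lemmas of Section 2 are proved in the Appendix.

## 2 Smoothed stationarity, hard functions

### 2.1 Definitions

Norms are Euclidean for vectors and operator norms for matrices.

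**Assumption 1.** A query at $x$ returns a number within $\delta$ of $f(x)$. The errors may be adversarial.

**Assumption 2.** The function $f$ is differentiable, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y$, and $f_\mu(0)-\inf f_\mu\le\Delta$.

A method may be randomized and adaptive, and it knows all the parameters. It *solves the problem* if, under these assumptions, its output satisfies $\|\nabla f_\mu(x)\|\le\varepsilon$ with probability at least $2/3$. We always assume
$$\Delta\ge Lr^{1+\nu},\qquad\varepsilon\le Lr^\nu,\qquad\text{and put}\quad\Lambda=2+\ln\frac{n\Delta}{\varepsilon\mu}.\tag{1}$$
Since $|f_\mu-f|\le Lr^{1+\nu}$ [16, Lemma 3], the first condition says that the gap exceeds the smoothing error. Measuring the gap with $f$ in place of $f_\mu$ therefore changes only constants.

Replacing $f$ by $f(\mu\,\cdot)/(L\mu^{1+\nu})$, we take $\mu=L=1$ in all lemmas and proofs. Then $n$, $\Delta$ and $1/\varepsilon$ are at most $e^\Lambda$. For a function $F$ on any Euclidean space, $\bar F(x)=\mathbb EF(x+u)$ with $u$ standard Gaussian.

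The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le\Lambda^Cb$. A quantity is *negligible* if it is at most $Ce^{-c\Lambda^2}$. It stays negligible when multiplied by $e^{C\Lambda}$. In Lemmas 2–6 we assume $n\ge\Lambda^{C_*}$, where $C_*$ is chosen after all other constants. In particular, $\Lambda$ is then as large as needed.

We fix three smooth functions, with derivatives bounded independently of the dimension.

- $\varphi:\mathbb R\to[0,1]$ is non-decreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\Pi(w)=\chi(\|w\|)w$, where $0\le\chi\le1$, $\chi=1$ on $[0,3]$, and $\chi=0$ on $[4,\infty)$.
- $\Psi\ge0$ is radial, vanishes for $\|w\|\le2$, and has gradient $w/\|w\|$ for $\|w\|\ge3$.

For all $M\ge0$ and $t\ge1$,
$$\|a\|\ge0.9,\quad\langle a,w\rangle<1\quad\Longrightarrow\quad\|M\nabla\Psi(w)-ta\|\ge\tfrac12,\tag{2}$$
where we take $\Psi$ non-decreasing in $\|w\|$. Indeed, this is clear if $\|w\|\le2$ or $\langle a,w\rangle\le0$. Otherwise the component of $a$ orthogonal to $w$ has squared norm at least $0.81-0.25$.

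### 2.2 Basic results

For $F:\mathbb R^n\to\mathbb R$ and independent standard Gaussian vectors $u_1,\dots,u_m$, put
$$\hat g_m[F]=\frac1m\sum_{i=1}^m\frac{F(u_i)-F(-u_i)}2\,u_i,\qquad\omega(\ell)=\min\{\ell,\ell^\nu\}.$$

**Lemma 1.** *Let $m\ge n$, and compute $\hat g_m$ from noisy values of $f$.*

*(a) $\|\nabla\bar f(x)-\nabla\bar f(y)\|\le\omega(\|x-y\|)$.*

*(b) The vector $\hat g_m[f(x+\cdot)-f(y+\cdot)]$ estimates $\nabla\bar f(x)-\nabla\bar f(y)$ with root-mean-square error at most $C\sqrt{n/m}\,\omega(\|x-y\|)+C\delta$.*

*(c) For any $v$, the vector $v+\hat g_m[f(x+\cdot)-\langle v,\cdot\rangle]$ estimates $\nabla\bar f(x)$ with root-mean-square error at most $C\sqrt{n/m}\,(n^{\nu/2}+\|v-\nabla\bar f(x)\|)+C\delta$.*

The remaining lemmas serve the lower bounds. The first provides a field that acts on exact queries like noise, but is invisible after smoothing. Let $n/12\le D\le n$ and $R=C_0\sqrt D$, with $C_0$ a large constant. Put $\Phi(y)=R\,\Pi(y/R)$.

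**Lemma 2.** *There is a centered Gaussian field $\zeta$ on $\mathbb R^D$ with $C^2$ paths and the following properties.*

*(a) Outside an event of negligible probability, $\sup\|\nabla^i\zeta\|\lesssim D^{(1-i)/2}$ for $i=0,1,2$, and $\sup|\bar\zeta|$ and $\sup\|\nabla\bar\zeta\|$ are negligible.*

*(b) Let $\theta\sim\mathcal N(0,I_D)$ be independent of $\zeta$, and let*
$$Y(y)=D^{-1/2}\langle\theta,\Phi(y)\rangle+\kappa\zeta(y).\tag{3}$$
*After at most $c\kappa^2n$ adaptive exact queries to $Y$, the conditional law of $\theta$ is Gaussian. Its covariance satisfies $\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le10^{-4}D$.*

The next lemma places $T$ tasks in sequence, using polylogarithmic dimension and polylogarithmic derivatives. Let $T=2^J$ with $1\le J\le2\Lambda$, let $k=\lceil\Lambda^2\rceil$, and let $1\le A\lesssim1$. Call $(\beta,\gamma)\in[-A,A]^T\times[0,1]^T$ *admissible*.

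**Lemma 3.** *There is a smooth function of $x\in\mathbb R^{2Jk}$,*
$$H(x;\beta,\gamma)=H_0(x)+\sum_{i=1}^TW_i(x)\big(\beta_i-V_i(x)\gamma_i\big),$$
*with $W_i\ge0$, $\sum_iW_i=1$ and $0\le V_i\le32$. It depends on fewer than $2T$ independent random vectors, called keys. The keys and the indices $1,\dots,T$ form one ordered list, which ends with a key. Whether a key is* open *at a given $x$ depends on that key alone, and has negligible probability. Moreover:*

*(a) $H_0(0)-\inf H_0\lesssim T$. For admissible $(\beta,\gamma)$, $\|\nabla_xH\|\lesssim1$ and $\|\nabla_x^2H\|\lesssim1$.*

*(b) Let $(\beta,\gamma)$ be admissible and $\|\nabla_xH\|<1/2$. Then the last key is open at $x$, or some $i$ has $W_i(x)=1$ and $\gamma_i<1/2$.*

*(c) Suppose that $\gamma_j=0$ for all $j\ge i$ and that no key listed after $i$ is open at $x$. Then $H=H^{(i)}$, where $H^{(i)}$ depends only on $x$, on $\beta_1,\dots,\beta_i$, on $\gamma_1,\dots,\gamma_{i-1}$, and on the keys listed before $i$.*

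Since $H$ is affine in $(\beta,\gamma)$, part (a) gives, for arbitrary real $\beta,\gamma$ and $l=1,2$,
$$\Big\|\nabla_x^l\sum_iW_i(\beta_i-V_i\gamma_i)\Big\|\lesssim\max_i\,(|\beta_i|+|\gamma_i|).\tag{4}$$

Each task consists of a potential $b$ and a gate $\gamma$. Smoothed stationarity forces the gate to open, and opening it is expensive.

**Definition 1.** A *module* with noise $\kappa$, scale $Z\ge1$ and depth $P$ consists of a fixed function $U$, a fixed set $\Omega$, and a random pair of functions $(b,\gamma)$ with $0\le\gamma\le1$. The functions are $C^2$ on a space of dimension at most $n/2$. Each of the following must hold outside an event of negligible probability.

- **(M1)** $\|\nabla^ib\|\lesssim\kappa Z^{-i}$ and $\|\nabla^i\gamma\|\lesssim Z^{-i}$ for $i=0,1,2$. Also $\|\nabla\bar b\|\lesssim1/Z$ and $\sup|\bar b|+\bar U(0)-\inf\bar U\lesssim P$.
- **(M2)** Outside $\Omega$, $\|\nabla\bar U\|\ge\|\nabla\bar b\|+32\|\nabla\bar\gamma\|+1/Z$. In $\Omega$, $|\bar b|\lesssim1$, and $\bar\gamma<1/2$ implies $\|\nabla\bar U+\nabla\bar b\|\ge32\|\nabla\bar\gamma\|+1/Z$.
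- **(M3)** For any procedure that makes at most $c\kappa^2n$ queries to $b$ and then names a point $z$, we have $\gamma(z)=0$.

**Lemma 4.** *For $1\le\kappa\le e^{2\Lambda}$ there is a module with $Z\asymp\sqrt n$, $P=1$, and $\|\nabla^iU\|\le CZ^{-i}$ for $i=1,2$.*

A module of much smaller scale is harder to build. Queries can be placed at distance $\sqrt n$, so a correlation of about $n^{-1/2}$ with the hidden direction suffices to open a gate. We therefore let the stationarity equations compute a highly nonlinear function of $\theta$, which remains unpredictable until a constant fraction of $\theta$ has been learned.

**Lemma 5.** *For $\sqrt n\le\kappa\le e^{2\Lambda}$ there is a module with $Z=\Lambda^6$, $P=n^2$, and $\|\nabla^iU\|\lesssim n^{3/2}$ for $i=1,2$.*

## 3 Complexity analysis

### 3.1 Upper bound for the inexact oracle

**Theorem 1.** *Under (1), if $\delta\le c\varepsilon\mu/\Lambda$, then the problem can be solved with $C\Lambda^3N_*$ queries.*

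*Proof.* Choose $h\le\sqrt n$ with $\omega(h)=\varepsilon/12$. Let $J$ be the largest integer with $2^Jh\le\sqrt n$, so that $J\le C\Lambda$. Put
$$K=\lceil12\Delta/(\varepsilon h)\rceil\ge2^J,\qquad\eta=\frac{\varepsilon}{24(J+1)}.$$
From $x_0=0$, run $K$ steps of
$$x_{k+1}=x_k-h\,g_k/\|g_k\|,$$
taking any unit direction if $g_k=0$. The vector $g_k$ is computed in one of two ways.

Suppose that $2^J$ divides $k$. Start from $v=0$ and apply the update of Lemma 1(c) $\lceil C\Lambda\rceil$ times, with fresh batches of size $\lceil Cn^{1+\nu}/\eta^2\rceil$. One update turns a root-mean-square error $e$ into at most $e/2+\eta/4$. The initial error is $\|\nabla\bar f(x_k)\|\le\sqrt{2\Delta}+Kh\le e^{C\Lambda}$, because $\nabla\bar f$ is 1-Lipschitz. So the resulting $g_k$ has error at most $\eta$.

Otherwise, let $2^j$ be the largest power of two dividing $k$, and put
$$g_k=g_{k-2^j}+\hat g_{m_j}[f(x_k+\cdot)-f(x_{k-2^j}+\cdot)],\qquad m_j=\lceil Cn\,\omega(2^jh)^2/\eta^2\rceil.$$
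By Lemma 1(b), the added term has error at most $\eta$.

Each $g_k$ is a sum of at most $J+1$ estimates, so $\mathbb E\|g_k-\nabla\bar f(x_k)\|\le\varepsilon/24$. By Lemma 1(a),
$$\bar f(x_{k+1})\le\bar f(x_k)-h\|\nabla\bar f(x_k)\|+2h\|g_k-\nabla\bar f(x_k)\|+h\,\omega(h).$$
Summing gives $K^{-1}\sum_{k<K}\mathbb E\|\nabla\bar f(x_k)\|\le\varepsilon/4$. A uniformly chosen iterate therefore succeeds with probability at least $3/4$.

With $\ell=2^jh$, level $j$ is used at most $C\Delta/(\varepsilon\ell)$ times. Its total cost is at most
$$C\Lambda^2\,\frac{n\Delta}{\varepsilon^3}\cdot\frac{\omega(\ell)^2}{\ell},\qquad\text{and}\qquad\max_{\ell\le\sqrt n}\frac{\omega(\ell)^2}{\ell}=\max\{1,n^{\nu-1/2}\}.$$
The first case occurs at most $C\Delta/(\varepsilon\sqrt n)$ times and costs $C\Lambda^3n^{1+\nu}/\varepsilon^2$ each time. Adding these costs proves the claim. ∎

### 3.2 Lower bounds for the exact oracle

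Take independent copies $(b_i,\gamma_i)$, $i\le T$, of a module. Apply Lemma 3 with independent keys and with $A$ equal to the bound on $|\bar b|$ in (M2). For a large constant $C_1$, put $S=\Lambda^{C_1}Z$, $\lambda=5\varepsilon S$, and
$$f(x,z)=\lambda\big[H\big(x/S;(b_i(z))_i,(\gamma_i(z))_i\big)+U(z)\big].\tag{5}$$
This uses at most $n$ coordinates, and $f$ ignores the others.

**Lemma 6.** *Outside an event of negligible probability, $\nabla(f-\lambda U)$ has $\nu$-Hölder constant $\lesssim\varepsilon\kappa Z^{-\nu}$, and $\bar f(0)-\inf\bar f\lesssim\varepsilon Z(T+P)$. A method making fewer than $T\lfloor c\kappa^2n\rfloor$ exact queries finds a point with $\|\nabla\bar f\|\le\varepsilon$ with negligible probability.*

*Proof.* Assume (M1) and (M2) for all copies. By Lemma 3(a) and (4), applied to $b_i,\gamma_i$ and to their directional derivatives, $f-\lambda U$ has gradient $\lesssim\varepsilon\kappa$ and Hessian $\lesssim\varepsilon\kappa/Z$. Interpolating gives the Hölder bound.

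Since $H$ is affine in $(\beta,\gamma)$,
$$\bar f(x,z)=\lambda\big[\mathbb E_uH\big((x+u)/S;(\bar b_i(z))_i,(\bar\gamma_i(z))_i\big)+\bar U(z)\big].$$
This gives the gap bound. It also gives
$$\nabla_z\bar f=\lambda\Big[\nabla\bar U+\mathbb E_u\sum_iW_i\,(\nabla\bar b_i-V_i\nabla\bar\gamma_i)\Big],\tag{6}$$
where $W_i$ and $V_i$ are evaluated at $(x+u)/S$.

Suppose that $\|\nabla\bar f(x,z)\|\le\varepsilon$. By (6) and (M2), $z\in\Omega$, so the smoothed arguments of $H$ are admissible. Dropping $u$ changes the gradient of $H$, and also $Z$ times the sum in (6), by $\lesssim\sqrt{2Jk}/S$. For large $C_1$ these changes are at most $1/4$. Hence the gradient of $H$ at $x/S$ has norm at most $1/5+1/4<1/2$. The second alternative of Lemma 3(b) would give $\|\nabla_z\bar f\|\ge3\lambda/(4Z)>\varepsilon$, by (M2). So the last key is open at $x/S$.

Now count the output as a query, and split the queries into $T$ consecutive phases of length $\lfloor c\kappa^2n\rfloor$. Consider an auxiliary run in which the queries of phase $i$ are answered by (5) with $H^{(i)}$ in place of $H$.

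A query of phase $i$ in this run is independent of all items listed after $i$. It depends on module $i$ only through at most $c\kappa^2n$ values of $b_i$. By (M3) and Lemma 3, it violates the hypothesis of Lemma 3(c) with negligible probability. There are at most $e^{C\Lambda}$ pairs of a query and an item, so we may take a union bound. If no violation occurs, the auxiliary and the true runs coincide by induction, and the output does not open the last key. ∎

**Theorem 2.** *Assume (1), $n\ge\Lambda^{C_*}$ and $\varepsilon\le\Lambda^{-C_*}Lr^\nu$. For every $\nu\in[0,1]$, solving the problem with $\delta=0$ requires at least*
$$\Lambda^{-C}\,nL^2\Delta\,r^{2\nu-1}\varepsilon^{-3}$$
*queries.*

*Proof.* Use Lemma 4 with $\kappa=\Lambda^{-C_2}n^{\nu/2}/\varepsilon$. Let $T$ be the largest power of two below $\Lambda^{-C_2}\Delta/(\varepsilon\sqrt n)$. Choose $C_2$ large, and then $C_*$ larger. By (1), $\kappa\ge1$ and $T\ge2$.

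The Hölder constant of $\lambda\nabla U$ is $\lesssim\varepsilon n^{-\nu/2}$. By Lemma 6, the function (5) therefore satisfies Assumption 2 outside an event of negligible probability. Averaging over $f$, a method that solves the problem needs at least $T\lfloor c\kappa^2n\rfloor\ge\Lambda^{-C}n^{\nu+1/2}\Delta/\varepsilon^3$ queries. ∎

**Theorem 3.** *Assume (1), $n\ge\Lambda^{C_*}$ and $\varepsilon\le\Lambda^{-C_*}L\mu^\nu n^{-3/2}$. For every $\nu\in[0,1]$, solving the problem with $\delta=0$ requires at least*
$$\Lambda^{-C}\,nL^2\Delta\,\mu^{2\nu-1}\varepsilon^{-3}$$
*queries.*

*Proof.* Use Lemma 5 with $\kappa=\Lambda^{-C_2}/\varepsilon\ge\sqrt n$. Let $T$ be the largest power of two below $\Lambda^{-C_2}\Delta/\varepsilon$. The Hölder constant of $\nabla f$ is $\lesssim\varepsilon(\kappa+n^{3/2})$, and the gap is $\lesssim\varepsilon(T+n^2)$. Since $\Delta\ge\sqrt n$, Assumption 2 holds when $C_2$ and then $C_*$ are large. We conclude as in Theorem 2. ∎

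We can now compare the two criteria. With exact values, gradient descent with coordinate differences reaches $\|\nabla f\|\le\varepsilon$ in $O(n\Delta L^{1/\nu}\varepsilon^{-1-1/\nu})$ queries, by the rate in [18]. For $\nu>1/2$, $N_*$ exceeds this by the factor $(Lr^\nu/\varepsilon)^{2-1/\nu}$. For $0<\nu<1/2$, the exponent $1+1/\nu$, which is necessary for $f$ by [21], exceeds the exponent 3 of Theorem 1.

### 3.3 Admissible noise

The following argument uses the hiding device of [6, 14].

**Theorem 4.** *Under the hypotheses of Theorem 2, solving the problem with $\delta=t\varepsilon\mu$ requires at least $e^{ct^2}/4$ queries.*

*Proof.* Take $D=n$. With $e$ and $M$ as in the proof of Lemma 4, put
$$f(z)=5\varepsilon R\,[M\Psi(z/R)-e(z)].$$
Outside an event of probability $e^{-cn}$ we have $\|\theta\|/\sqrt n\in[0.9,1.1]$. Then the Hölder constant is at most $C\varepsilon R^{-\nu}\le1$ and the gap is at most $C\varepsilon R\le\Delta$. By (7) below, $\|\nabla\bar f(z)\|\le\varepsilon$ forces $e(z)\ge1$.

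Let the oracle omit the term $e(z)$ whenever $5\varepsilon R|e(z)|\le\delta$. Compare this with the run in which the term is always omitted, whose points do not depend on $\theta$. At each of these points, $e(z)$ is centered Gaussian with variance at most $16/n$. So $N$ queries succeed with probability at most $2Ne^{-ct^2}+2e^{-cn}$. ∎

## 4 Conclusion

Table 1 collects the results, which identify both the query complexity and the admissible noise for the smoothed criterion of [11, 16].

**Table 1.** Minimax number of queries for $\|\nabla f_\mu\|\le\varepsilon$, under (1) and $n\ge\Lambda^{C_*}$. Powers of $\Lambda$ are omitted.

| Smoothness | Accuracy | Queries | Admissible $\delta$ |
|---|---|---|---|
| $1/2<\nu\le1$ | $\varepsilon\le Lr^\nu$ | $n^{\nu+1/2}L^2\Delta\mu^{2\nu-1}\varepsilon^{-3}$ | $\varepsilon\mu$ |
| $\nu=1/2$ | $\varepsilon\le L\sqrt r$ | $nL^2\Delta\varepsilon^{-3}$ | $\varepsilon\mu$ |
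| $0\le\nu<1/2$ | $\varepsilon\le L\mu^\nu n^{-3/2}$ | $nL^2\Delta\mu^{2\nu-1}\varepsilon^{-3}$ | $\varepsilon\mu$ |

One range remains open. For $\nu<1/2$ and $L\mu^\nu n^{-3/2}<\varepsilon<Lr^\nu$, Theorems 1 and 2 differ by a factor $n^{1/2-\nu}$. We have also made no attempt to optimize the powers of $\Lambda$.

## A Appendix

### A.1 Proofs of Lemmas 1–5

**Proof of Lemma 1.** For a unit vector $e$, the function $G(u)=\langle\nabla f(x+u),e\rangle$ is $\nu$-Hölder with constant 1. For a unit vector $e'$, Gaussian integration by parts gives
$$\langle\nabla^2\bar f(x)e,e'\rangle=\mathbb E\big[\big(G(u)-G(u-\langle u,e'\rangle e')\big)\langle u,e'\rangle\big]\le\mathbb E|\langle u,e'\rangle|^{1+\nu}\le1.$$
Averaging also preserves the Hölder bound. This proves (a).

With exact values, $\hat g_m[F]$ has mean $\mathbb E\nabla F$. By Cauchy–Schwarz, its root-mean-square error is at most $C\sqrt{n/m}\,\|F-\mathbb EF\|_{L^4}$. The oracle errors add at most $2\delta m^{-1/2}\|[u_1\cdots u_m]\|$, whose $L^2$ norm is at most $C\delta$ by (E3). It remains to bound $\|F-\mathbb EF\|_{L^4}$.

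For (b), let $\ell=\|x-y\|$. The function $F$ is $\ell^\nu$-Lipschitz, so (E2) gives the bound $C\ell^\nu$. Also, $F/\ell$ is an average of functions of the form $G$, hence $\nu$-Hölder with constant 1. By (E1), it differs from its median by more than $t^\nu$ with probability at most $2e^{-t^2/2}$. This gives the bound $C\ell$.

For (c), apply (E2) with $\|\nabla F(u)\|\le\|u\|^\nu+n^{\nu/2}+\|v-\nabla\bar f(x)\|$. ∎

**Proof of Lemma 2.** Put $\varrho=D/\Lambda$. Let $\psi(y)$ be proportional to $(1-\|y\|^2/\varrho^2)_+^4$, with $\int\psi^2=1$, and let $v$ be the volume of its support.

For $X$ uniform in the unit ball, $t=1-\|X\|^2$ has the law $\mathrm{Beta}(1,D/2)$. So for each fixed $q$ we have $\mathbb Et^q\asymp D^{-q}$, and $\mathbb E|\langle X,e\rangle|^q=O(D^{-q/2})$ for unit $e$. A derivative of $t^4$ of order $i$ along unit vectors is a sum of terms $t^{4-j}$, each multiplied by $2j-i$ factors $\langle X,e\rangle$ and a bounded coefficient. Hölder's inequality now gives
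$$\frac v{(\int\psi)^2}\le C,\qquad v\int\psi^4\le C,\qquad\|\partial_{e_1}\cdots\partial_{e_i}\psi\|_{L^2}\le C\Big(\frac\Lambda{\sqrt D}\Big)^i\quad(i\le3).$$

Put $\mathcal K=\psi*\psi$. Two balls of radius $\varrho$ whose centers differ by $y$ meet inside a ball of radius $(\varrho^2-\|y\|^2/4)_+^{1/2}$. By Hölder's inequality again,
$$0\le\mathcal K(y)\le C\exp\big(-\Lambda^2\|y\|^2/(16D)\big).$$
Let $g:\mathbb R^D\to\mathbb R^D$ have independent, centered, stationary Gaussian coordinates with covariance $\mathcal K$. Since $\mathcal K\in C^6$, Kolmogorov's criterion gives a $C^2$ version. Define
$$\zeta(y)=D^{-1/2}\langle g(y),\Phi(y)\rangle.$$

(a) A derivative of $\zeta$ of order $i\le3$ along unit vectors has standard deviation $\lesssim D^{-i/2}$, the third derivative being taken in mean square. Apply (E4) to the derivatives of order $i\le2$, indexed by $y/R$ and the directions. This gives the three supremum bounds.

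A directional derivative of $\bar\zeta$ of order at most two equals $\mathbb E_u[\zeta(y+u)p(u)]$, for a polynomial $p$ with $\mathbb Ep^2\le2$. Its variance is at most $C(\mathbb E\,\mathcal K(u-u')^2)^{1/2}$, where $u'$ is an independent copy of $u$. This is negligible, because $\|u-u'\|^2\ge D$ with probability $1-e^{-cD}$. So (E4) bounds $\bar\zeta$ and $\nabla\bar\zeta$ on $\|y\|\le8R$. Elsewhere they are negligible because $\zeta$ is supported in $\|y\|\le4R$.

(b) Each query is determined by the earlier answers and the method's own randomness. By successive Gaussian conditioning, the conditional law of $\theta$ is the same as for the fixed design $y_1,\dots,y_m$ that was realized. For a fixed design,
$$\langle e,(I-\Sigma)e\rangle=\sup_X\frac{\operatorname{Cov}(\langle e,\theta\rangle,X)^2}{\operatorname{Var}X},\qquad X=\sqrt D\sum_la_lY(y_l).$$
For $y\in\mathbb R^D$, put $w(y)=\sum_la_l\psi(y_l-y)\Phi(y_l)$. Let $P_y$ be the orthogonal projection onto the span of those $\Phi(y_l)$ with $\|y_l-y\|<\varrho$. Then $P_yw(y)=w(y)$, and
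$$\operatorname{Cov}(\langle e,\theta\rangle,X)=\frac{\int\langle P_ye,w(y)\rangle\,dy}{\int\psi},\qquad\operatorname{Var}X\ge\kappa^2\int\|w(y)\|^2dy.$$
Apply Cauchy–Schwarz and sum over an orthonormal basis of vectors $e$:
$$\operatorname{tr}(I-\Sigma)\le\frac{\int\operatorname{rank}P_y\,dy}{\kappa^2(\int\psi)^2}\le\frac{mv}{\kappa^2(\int\psi)^2}\le\frac{Cm}{\kappa^2}.\qquad∎$$

**Proof of Lemma 3.** Split $x$ into *registers* $x_j,x_j'\in\mathbb R^k$, $j=1,\dots,J$. Fix a smooth non-decreasing $\tau$ that vanishes on $(-\infty,1/4]$ and has $\tau'\ge1$ on $[1/2,1]$.

*Construction.* A block of level 0 is a pair $(B,\Gamma)=(\beta_i,\gamma_i)$, and its list is the index $i$. A block of level $j$ is made from two blocks $(B',\Gamma')$ and $(B'',\Gamma'')$ of level $j-1$, which share registers but have separate indices and keys. It has two new keys $a,a'$, uniform on the unit sphere of $\mathbb R^k$. Their *variables* are
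$$p=\langle a,\Pi(x_j/2^j)\rangle,\qquad q=\langle a',\Pi(x_j'/2^j)\rangle,$$
and both lie in $[-4,4]$. Put
$$E'=B'-2^{j+1}\Gamma'(p+4),\qquad E''=B''-2^{j+1}\Gamma''(q+4),$$
$$B=(1-\varphi(p))E'+\varphi(p)(E''-o_j)-2^j\tau(p),\qquad\Gamma=\varphi(q).$$
The list of this block is the list of $B'$, then $a$, then the list of $B''$, then $a'$. A key is open if its variable exceeds $1/4$. At a given $x$, this has probability at most $e^{-ck}$.

Set $\rho_0=2A$, $o_j=\rho_{j-1}+2^{j+4}$ and $\rho_j=2o_j+2^j\tau(4)$. For admissible $(\beta,\gamma)$, induction gives
$$E',E''\in[A-o_j,A],\qquad B\in[A-\rho_j,A],\qquad\rho_j\le C(A+j)2^j.$$
The first two derivatives of $p,q,\Gamma',\Gamma''$ are $O(2^{-j})$. So the bounds $G_j$ and $G_j'$ on the gradient and the Hessian of a block satisfy
$$G_j\le G_{j-1}+C(A+j),\qquad G_j'\le G_{j-1}'+C(G_{j-1}+A+j).$$
Both are therefore $\lesssim1$. With $B$ the block of level $J$ and $M=G_J+1$, define
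$$H=B+M\sum_{j=1}^J2^j\big[\Psi(x_j/2^j)+\Psi(x_j'/2^j)\big].$$
It has the stated form. Each $W_i$ is a product of factors $\varphi(p)$ and $1-\varphi(p)$, and each $V_i$ is $4(p+4)$ or $4(q+4)$ for a key of level 1. Part (a) follows.

(b) Regard a block as a function of its key variables. We claim that $\Gamma<1/2$ implies one of two alternatives.

- Some index $i$ has weight 1 and $\gamma_i<1/2$.
- Some key, of level $l$ say, has variable less than 1 and partial derivative at most $-2^l$. All other keys in its register have partial derivative zero.

At level 0 the first alternative holds. At level $j$ we have $q<1$, and
$$\partial_pB=-2^{j+1}(1-\varphi(p))\Gamma'+\varphi'(p)(E''-o_j-E')-2^j\tau'(p),$$
where all three terms are non-positive. There are three cases.

If $1/2<p<1$, the last term shows that the key $a$ works.

If $p\le1/2$ and $\Gamma'\ge1/2$, the first term shows that $a$ works. If $p\le1/2$ and $\Gamma'<1/2$, apply the claim to $B'$, which has weight 1. The keys of $B''$ have zero derivative. The term $E'-B'$ involves only one key of $B'$, its last one, and is non-increasing in that variable. Within $B'$, this key is alone in its register. So the conclusion passes from $B'$ to $B$.

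If $p\ge1$, the same argument applies to $a'$ and $B''$. This proves the claim.

Now let $\|\nabla_xH\|<1/2$. Every register of level $j$ has norm less than $3\cdot2^j$, since otherwise $\|\nabla_xH\|\ge M-G_J=1$. So $\Pi$ acts as the identity on all registers, and (2) excludes the second alternative. Hence either the first alternative holds or $\Gamma\ge1/2$. In the latter case the last key is open.

(c) The functions $\varphi$ and $\tau$ vanish at the variables of all keys after $i$. Such a variable otherwise occurs only in a factor $p+4$ or $q+4$. This factor is multiplied by the $\gamma$ or the $\varphi$ of the preceding item, which is zero. An index $j>i$ is the first item of some block $B''$, so $\beta_j$ is multiplied by $\varphi(p)$ for the preceding key, which is also zero. Thus $H^{(i)}$ is obtained by setting $\gamma_i$ and all later variables to zero. ∎

**Proof of Lemma 4.** Take $D=\lfloor n/2\rfloor$, $Z=R$, $\Omega=\mathbb R^D$, and $Y$ from (3). For large constants $M$ and $A_0$, put
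$$e(z)=D^{-1/2}\langle\theta,\Pi(z/R)\rangle,\qquad b=-A_0Y/R,\qquad\gamma=\varphi(e),\qquad U=A_0M\Psi(\cdot/R).$$
Assume Lemma 2(a) and $\|\theta\|/\sqrt D\in[0.9,1.1]$. Then $\bar b=-A_0\bar e$ up to a negligible error in value and gradient, and (M1) holds.

Work in the variable $w=z/R$. If $e<1$, then $\|\nabla_w(M\Psi-e)\|\ge1/2$. This follows from (2) when $\|w\|\le3$, and from the size of $M$ otherwise. Smoothing displaces $w$ by at most $1/C_0$ in mean. So for large $C_0$,
$$\bar\gamma(z)<\tfrac12\quad\Longrightarrow\quad e(z)<1\quad\Longrightarrow\quad\big\|\nabla\,\overline{(M\Psi(\cdot/R)-e)}\,(z)\big\|\ge\frac1{4R}.\tag{7}$$
Since $\|\nabla\bar\gamma\|\le C/R$, a large $A_0$ gives (M2).

For (M3), let $\hat\theta$ be the conditional mean of $\theta$. By Lemma 2(b), Chebyshev's inequality and symmetry, with conditional probability at least $1/4$ we have both
$$\|\theta-\hat\theta\|^2\ge(1-10^{-4})D-2\sqrt D\qquad\text{and}\qquad\langle\theta-\hat\theta,\hat\theta\rangle\ge0.$$
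Hence
$$\mathbb P\big(\|\hat\theta\|^2\ge3\cdot10^{-4}D\big)\le4\,\mathbb P\big(\|\theta\|^2\ge(1+10^{-4})D\big),$$
which is negligible. Outside this event, $e(z)$ is conditionally Gaussian with mean at most $0.07$ and variance at most $16/D$. So $e(z)>1/2$ has negligible probability. ∎

**Proof of Lemma 5.** Let $d$ be a power of two in $(n/12,n/6]$. Let $O$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$ (a normalized Hadamard matrix). Write $z=(z_1,z_2,z_3)\in(\mathbb R^d)^3$. Apply Lemma 2 with $D=2d$ to the variables $(z_1,z_2)$, and write $\theta=(\theta_1,\theta_2)$. Products and scalar functions of vectors act coordinatewise. Put
$$Z=\Lambda^6,\quad\alpha=\Lambda^{-30},\quad K=Z/\alpha,\quad A_0=\alpha^{-4},\quad\eta=\sqrt d/Z,\quad\xi=\eta z.$$
We use the normalized product $\langle a,a'\rangle_*=\langle a,a'\rangle/d$ and the norms $|a|_q=(d^{-1}\sum_j|a_j|^q)^{1/q}$. The gradient $\nabla_*$ in $\xi$ with respect to this product satisfies $|\nabla_*F|_2=Z\|\nabla_zF\|$.

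*Step 1: construction and (M1).* Let $\sigma$ be smooth and odd, with $\sigma(y)=y$ on $[-2K,2K]$, $0\le\sigma'\le1$, $|\sigma|\le3K$ and $|\sigma''|\le C$. Define $v_2,v_4$ by $v_2'=\sigma$, $v_4'=\sigma^3-3\sigma$ and $v_2(0)=v_4(0)=0$. With $\mathbf 1$ the all-ones vector, put
$$\frac U{A_0}=\Big\langle\mathbf 1,\ \sum_{i=1}^2\big[\eta^2v_2(z_i)+\alpha\eta^4v_4(z_i)\big]+\alpha^2\eta^4v_4(z_3)\Big\rangle_*-\alpha^2\eta^3\big\langle\sigma(z_3),O(\sigma(z_1)\sigma(z_2))\big\rangle_*.$$
Since $\eta^4/d\le d$, differentiation gives $\|\nabla U\|,\|\nabla^2U\|\lesssim d^{3/2}$. Since $v_2\ge0$ and $v_4\ge-9/4$, we also have $\bar U(0)-\inf\bar U\lesssim d^2$.

Assume Lemma 2(a) and $\|\theta\|\le2\sqrt D$. As $\kappa\ge\sqrt n$, a number $\kappa'=\Lambda^C\kappa$ bounds both $\|\nabla Y\|$ and $|\bar Y|$. Put
$$b=-\frac{\sqrt2A_0}Z\,\kappa'\sigma(Y/\kappa'),\qquad s=O(\theta_1\theta_2),\qquad t=\sin(\Lambda s),$$
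$$\gamma=\varphi\Big(\frac{\Lambda^2}{Z\sqrt d}\big\langle t,R\,\Pi(z_3/R)\big\rangle\Big).$$
By (E1), for every $y$ the probability over $u$ that $|Y(y+u)|>2K\kappa'$ is negligible. So the truncation $\sigma$ and the field $\zeta$ contribute negligibly to $\bar b$ and $\nabla\bar b$. Therefore $|\nabla_*\bar b|_2\le CA_0$ and $|\bar b|\lesssim\sqrt d$ everywhere. Also $|\nabla_*\bar\gamma|_2\le C\Lambda^2$. The remaining bounds in (M1) follow from the chain rule.

Let $\Omega=\{\|z\|<K\}$. On $\Omega$, up to a negligible error in value and gradient, $\bar b=-A_0\langle\theta,(\xi_1,\xi_2)\rangle_*$. In particular, $|\bar b|\lesssim1$ there.

*Step 2: (M2) outside $\Omega$.* For $|y|\le K$, up to negligible errors,
$$\bar\sigma(y)=y,\qquad\bar\sigma'(y)=1,\qquad\bar v_4'(y)=y^3.\tag{8}$$
Let $y^\flat$ be $y$ clipped to $[-K,K]$. For all $y$ we have $y^\flat\bar\sigma(y)\ge0$, $|\bar\sigma(y)|\le3|y^\flat|$ and $|\bar\sigma'(y)|\le1$. Up to a negligible error, we also have $y^\flat\bar v_4'(y)\ge(y^\flat)^4/2$. With $\xi^\flat=\eta z^\flat$, Hölder's inequality gives, again up to a negligible error,
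$$\langle\nabla_*\bar U,\xi^\flat\rangle_*\ge A_0\alpha^2\big(|\xi^\flat|_4^4/2-C|\xi^\flat|_4^3\big).$$
Outside $\Omega$ we have $1/\alpha\le|\xi^\flat|_2\le2|\xi^\flat|_4$. Hence $|\nabla_*\bar U|_2\ge cA_0/\alpha$, which exceeds $CA_0+C\Lambda^2+1$.

*Step 3: typical $\theta$.* Outside an event of negligible probability,
$$|\theta_1|_6,\ |\theta_2|_6\le2,\qquad\langle t,s^{1/3}\rangle_*\ge c\Lambda^{-4/3}.\tag{9}$$
Indeed, we may assume that all coordinates of $\theta$ lie in $[-\Lambda,\Lambda]$. Hoeffding's inequality then gives the first bounds, and also $v:=|\theta_2|_2^2\in[1/2,2]$.

Given $\theta_2$, each $s_j$ has the law $\mathcal N(0,v)$. We use the identities
$$y^{1/3}=c\int_0^\infty\frac{\sin(ay)}{a^{4/3}}\,da,\qquad\mathbb E\sin(as_j)\sin(\Lambda s_j)=\tfrac12\big(e^{-v(a-\Lambda)^2/2}-e^{-v(a+\Lambda)^2/2}\big)\ge0.$$
Keeping only $|a-\Lambda|\le1$ gives $\mathbb E\,t_js_j^{1/3}\ge c\Lambda^{-4/3}$. Clipping each $s_j$ to $[-\Lambda,\Lambda]$ has a negligible effect. After clipping, $\langle t,s^{1/3}\rangle_*$ is Lipschitz in $\theta_1$ with constant $\lesssim d^{-1/2}$. So (E1) proves (9).

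*Step 4: (M2) in $\Omega$.* By (8), up to a negligible error, $\nabla_*(\bar U+\bar b)/A_0$ is the vector $e=(e_1,e_2,e_3)$ with
$$e_i=\xi_i-\theta_i+\alpha\xi_i^3-\alpha^2\xi_{3-i}\,O^\top\xi_3\quad(i=1,2),\qquad e_3=\alpha^2\big(\xi_3^3-O(\xi_1\xi_2)\big).$$
Suppose that $|e|_2\le\alpha^3$. Put $y_i=\xi_i-\theta_i$ and $w=\max_{i\le2}|y_i|_4$. The third equation gives $|\xi_3^3|_2\le(w+2)^2+\alpha$, hence $|\xi_3|_2\le w+3$.

Take the product of $e_i$ with $y_i$. Using $(a^3-a'^3)(a-a')\ge(a-a')^4/4$ and $|\theta_i^3|_2\le8$, we obtain
$$|y_i|_2^2+\frac\alpha4|y_i|_4^4\le9\alpha|y_i|_2+\alpha^2(w+3)^3.$$
So $w^4\le4\alpha(21+(w+3)^3)$, which forces $w\le C\alpha^{1/4}$. Then $|\xi_3^3-s|_2\le C\alpha^{1/4}$. Since $|a-a'|^3\le4|a^3-a'^3|$,
$$|\xi_3-s^{1/3}|_1\le C\alpha^{1/12}=C\Lambda^{-5/2}.$$
By (9), $\langle t,\xi_3\rangle_*\ge2\Lambda^{-2}$.

Outside an event of negligible probability over $u$, the argument of $\varphi$ in $\gamma(z+u)$ is $\Lambda^2\langle t,\xi_3\rangle_*$ plus a centered Gaussian with standard deviation at most $\Lambda^{-4}$. Hence $\bar\gamma(z)\ge1/2$.

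By contraposition, $\bar\gamma(z)<1/2$ implies $|\nabla_*(\bar U+\bar b)|_2\ge A_0\alpha^3/2=\Lambda^{30}/2$. This proves (M2).

*Step 5: (M3).* Condition on the observed values of $Y$, which determine those of $b$. By Lemma 2(b), $\theta$ is Gaussian with covariance $\Sigma\preceq I$, and at most $d/2$ eigenvalues of $\Sigma$ are below $1/2$.

We have $s_j=\langle\theta,Q_j\theta\rangle$, where the symmetric matrix $Q_j$ has the eigenvalue $1/(2\sqrt d)$ with multiplicity $d$. Intersect this eigenspace with the span of the eigenvectors of $\Sigma$ whose eigenvalues are at least $1/2$. The intersection has dimension at least $d/2$. By the min–max principle, at least $d/2$ eigenvalues $\lambda_l$ of $\Sigma^{1/2}Q_j\Sigma^{1/2}$ are at least $1/(4\sqrt d)$.

For a standard normal $X$ and real $a,a'$, we have $|\mathbb Ee^{\mathrm i(aX^2+a'X)}|\le(1+4a^2)^{-1/4}$. Diagonalizing gives, whatever the conditional mean of $\theta$,
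$$\big|\mathbb E[t_j\mid\text{data}]\big|\le\prod_l(1+4\Lambda^2\lambda_l^2)^{-1/4}\le\Big(1+\frac{\Lambda^2}{4d}\Big)^{-d/8}.$$
This is negligible, so $\|\mathbb E[t\mid\text{data}]\|\le1$.

Let $\tilde t$ be $t$ computed after clipping $\theta$ to $[-\Lambda,\Lambda]^{2d}$. It differs from $t$ with negligible probability. By Markov's inequality, $\|\mathbb E[\tilde t\mid\text{data}]\|\le2$ outside an event of negligible probability. Also, $\tilde t$ is $\sqrt2\Lambda^2$-Lipschitz in $\theta$. By (E1), any unit vector $a$ chosen from the data satisfies $\langle t,a\rangle\le\Lambda^3+2$ outside an event of negligible probability.

On the other hand, $\|R\,\Pi(z_3/R)\|\le C\sqrt d$. So $\gamma(z)\ne0$ requires $\langle t,a\rangle\ge c\Lambda^4$ for $a=z_3/\|z_3\|$. This proves (M3). ∎

### A.2 External results

We use the following standard facts about Gaussian measures [9, 13].

**(E1)** If a set has standard Gaussian measure at least $1/2$, then its $t$-neighborhood has measure at least $1-e^{-t^2/2}$. If $X$ is Gaussian with covariance $\preceq I$ and $F$ is $a$-Lipschitz, then $\mathbb P(|F(X)-\mathbb EF(X)|>at)\le2e^{-t^2/2}$.

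**(E2)** For a standard Gaussian vector $u$, $\|F(u)-\mathbb EF(u)\|_{L^4}\le C(\mathbb E\|\nabla F(u)\|^4)^{1/4}$.

**(E3)** An $n\times m$ matrix $G$ with independent standard normal entries satisfies $\mathbb E\|G\|^2\le C(n+m)$.

**(E4)** Let $(X_s)$ be a continuous centered Gaussian process on a subset of the ball of radius 10 in $\mathbb R^k$. Suppose that $\|X_s\|_{L^2}\le a$ and $\|X_s-X_{s'}\|_{L^2}\le a\|s-s'\|$. Then $\sup_s|X_s|\le Ca\sqrt k$ with probability at least $1-2e^{-k}$. This combines the Sudakov–Fernique and Borell inequalities.
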